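# Separating partial route inequalities for the vehicle routing problem with stochastic demands

Claude

*Autonomous unpublished manuscript*

## Abstract

Integer L-shaped methods for the vehicle routing problem with stochastic demands use partial route-split inequalities, which are separated heuristically. We ask whether they can be separated exactly and, if not, whether their strength can be obtained in another way. First, exact separation takes polynomial time if the number of unstructured components is fixed and the recourse bounds are computable in polynomial time. Secondly, for an arbitrary number of components, separation is NP-hard under both classical and preventive recourse. This holds for the standard recourse bounds and for every stronger bound.

Our main result is that under classical recourse the hardness can be bypassed. We introduce component-split inequalities. They imply all partial route-split inequalities whose bound is a sum over components in each orientation, which includes the standard bound and the best possible bound. They can be separated exactly in polynomial time, provided the bound for a single component is computable in polynomial time. They can also be stronger by a factor linear in the number of customers.

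## 1 Introduction

In the vehicle routing problem with stochastic demands (VRPSD), routes are planned before demands are known, and a vehicle that runs short of goods has to restock at the depot. An integer L-shaped method solves this problem by branch-and-cut, and bounds the expected costs of restocking by valid inequalities. One of the oldest families of such inequalities is based on partial routes. A partial route fixes the order of groups of customers, and leaves the order within a group open. A group of several customers is called an unstructured component.

Hjorring and Holt (1999) introduced partial routes with one unstructured component, Laporte et al. (2002) used them for multiple vehicles, and Jabali et al. (2014) allowed any number of unstructured components. Hoogendoorn and Spliet (2022) corrected and strengthened the activation function, which signals whether a solution follows a partial route. They also assigned the costs of recourse to individual routes, which gives the partial route-split inequalities studied here.

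Hoogendoorn and Spliet (2022) separate these inequalities with a heuristic that reads one partial route from each suitable connected component of a fractional solution. Ota and Fukasawa (2025) give a precise implementation of this heuristic, which is exact at integer solutions. Jabali et al. (2014) describe a procedure that they call exact, for their own inequalities, which have a different activation function. We know of no result on the complexity of separation. The difficulty is that splitting a component raises the recourse bound but may lower the activation function, and the inequality contains the product of the two.

We show that this trade-off is NP-hard, and that it becomes tractable when the number of unstructured components is fixed. We then show how to avoid it under classical recourse. A partial route-split inequality gives up its entire bound when a solution deviates anywhere from the partial route. Our component-split inequalities give up only the part of the bound that the deviation affects. Each is a weighted sum of activation functions of partial routes with at most seven unstructured components. The best weights are found by linear programming. Table 1 gives an overview.

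**Table 1:** Complexity of separation. The algorithms assume that the recourse bounds are computable in polynomial time. ECC indicates whether the result covers expected capacity constraints.

| Inequalities | Recourse | ECC | Result | Theorem |
|---|---|---|---|---|
| Partial route-split, fixed number of unstructured components | Both | Yes | Polynomial | 1 |
| Partial route-split | Both | Yes | NP-hard | 2 |
| Partial route-split | Preventive | No | Strongly NP-hard | 3 |
| Partial route-split, bound summed over components | Classical | Yes | Approximation scheme | 4 |
| Component-split, which imply the previous row | Classical | Yes | Polynomial | 5–7 |

Other recent work has added further families. Parada et al. (2024) introduce path and set cuts, and Legault et al. (2025) generalize them to edge-set cuts. Each of these has a constant times one activation function as its right-hand side. We do not claim to dominate these families, but we give instances in which a component-split inequality exceeds every single inequality of that form by a linear factor.

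The closest dominance result is by Ota and Fukasawa (2026). Their scenario recourse inequalities dominate partial route cuts when the recourse actions are optimized separately for each demand scenario. Our result concerns classical recourse instead, and includes a polynomial-time separation algorithm. The strategy of separating a larger family than the one of interest is known from clique inequalities (Grötschel et al., 1988) and comb inequalities (Letchford, 2000).

Section 2 provides the definitions. Section 3 deals with a fixed number of unstructured components, and Section 4 with the general case. The component-split inequalities are the subject of Section 5, and Section 6 concludes. Some proofs are placed in the appendices.

## 2 Problem description

In this section, we recall the routing problem, the two recourse models and the partial route-split inequalities, mostly in the notation of Hoogendoorn and Spliet (2022).

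### 2.1 Routing solutions

Let $G=(V,E)$ be a complete undirected graph on $V=\{0\}\cup V'$, with depot $0$, a set $V'$ of $n$ customers, and travel costs $c_e\ge 0$. Vehicles have capacity $C$, and customer $v$ has random demand $D_v\ge0$ with mean $\mu_v$. We write $D(S)$ and $\mu(S)$ for sums over $S\subseteq V'$.

For $x\in\mathbb R^E$, let $x(F)$ be the total value on an edge set $F$. Likewise, $x(S)$ is the total value on the edges within a vertex set $S$, and $x(S,T)$ that on the edges between $S$ and $T$. The edges leaving $S$ are denoted by $\delta(S)$. For nonempty $S\subseteq V'$, define

$$\sigma(S)=|S|-1-x(S).$$

Let $X$ be the set of all $x\geq 0$ with $x(\delta(v))=2$ for all $v\in V'$ and $\sigma(S)\ge0$ for all nonempty $S\subseteq V'$. In particular, $x_e\le1$ on edges between customers. The degree constraints give

$$x(\delta(S))=2+2\sigma(S). \tag{1}$$

The integer points of $X$ are the solutions of the Basic-VRPSD. The FR-VRPSD additionally fixes the number of routes at $m$. The VRPSD also imposes the expected capacity constraints $\sigma(S)\ge\lceil\mu(S)/C\rceil-1$.

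### 2.2 Recourse models

A corrective return trip at customer $v$ costs $s_v=2c_{(0,v)}$. Under classical recourse, such a trip is made only when demand exceeds the load. If $A$ is the set of customers preceding $v$ on its route, the expected number of trips at $v$ is (Dror et al., 1989)

$$\pi(A,v)=\sum_{j\ge1}\mathbb P\big(D(A)\le jC<D(A\cup\{v\})\big).$$

The expected costs of recourse at $v$ are then $s_v\pi(A,v)$.

Under preventive recourse, demands are independent and integer. The vehicle may also restock between consecutive customers $u$ and $v$ at costs $s_{(u,v)}=c_{(0,u)}+c_{(0,v)}-c_{(u,v)}$, and does so optimally. The expected costs therefore do not exceed those of classical recourse.

In both models, $Q_r$ denotes the expected costs of recourse of route $r$ in its cheaper orientation.

### 2.3 Partial route-split inequalities

A partial route is a sequence $h=(U_0,\dots,U_b)$ with $U_0=U_b=\{0\}$. Its components $U_1,\dots,U_{b-1}$ are disjoint nonempty sets of customers. A component is either a singleton or unstructured, and no two consecutive components are unstructured. Let $S_h$ be the union of the components. A route adheres to $h$ if it has customer set $S_h$ and, in one of its orientations, visits the components one after another.

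Let $J_h$ be the set of edges that join two components $U_k$ and $U_l$ with $|k-l|\ge2$. Define $\eta_h(x)=x(S_h,V'\setminus S_h)$ if $b=2$, and otherwise

$$\eta_h(x)=\sum_{k\in\{2,b-2\}}\sigma(U_k)+x\big(U_1,V'\setminus(U_1\cup U_2)\big)+x\big(U_{b-1},V'\setminus(U_{b-2}\cup U_{b-1})\big).$$

The sum has only one term if $b=4$. On $X$, the activation function of Hoogendoorn and Spliet (2022) equals

$$W_h(x)=1-\sigma(S_h)-x(J_h)-\eta_h(x). \tag{2}$$

An equivalent expression is due to Ota and Fukasawa (2025), and we verify (2) in Appendix A. The three subtracted terms are nonnegative on $X$. At an integer point of $X$, the function $W_h$ is $1$ if some route adheres to $h$, and is nonpositive otherwise (Hoogendoorn and Spliet, 2022, Theorem 7).

Let $v(S)$ be the customer of lowest index in $S$. The formulation has a variable $\theta_v\ge0$ for each customer. A feasible solution is represented by setting $\theta_{v(S)}=Q_r$ for each of its routes $r$, where $S$ is the customer set of $r$, and setting the other variables to zero. An inequality is valid if it holds for all these representations. The partial route-split inequality of $h$ is

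$$\theta_{v(S_h)}\ge P_hW_h(x), \tag{3}$$

where $0\le P_h\le Q_r$ for every feasible route $r$ adhering to $h$. The separation problem is to find a violated inequality (3) for given rational $x\in X$ and $\theta\ge0$, or to conclude that there is none.

**Bounds for classical recourse.** For disjoint $A,U\subseteq V'$, let $p^*(A,U)$ be the smallest expected costs of recourse incurred at the customers of $U$ when they are visited directly after $A$. The minimum is taken over all orders of $U$. We call a function $p$ with $0\le p\le p^*$ a *component bound*. It defines

$$p^+_k=p(U_1\cup\dots\cup U_{k-1},\,U_k),\qquad p^-_k=p(U_{k+1}\cup\dots\cup U_{b-1},\,U_k),$$

$$P_h=\min\{P_h^+,P_h^-\},\qquad\text{where }P_h^\pm=\sum_{k=1}^{b-1}p_k^\pm. \tag{4}$$

The standard bound, of Laporte et al. (2002), is obtained from

$$p^{\rm class}(A,U)=\min_{v\in U}\{s_v\}\sum_{j\ge1}\mathbb P\big(D(A)\le jC<D(A\cup U)\big).$$

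For $p=p^*$, the bound (4) is the best possible one, because the orders within different components can be chosen independently.

**Bounds for preventive recourse.** Here we take as the standard bound that of Salavati-Khoshghalb et al. (2019). It evaluates the restocking dynamic program position by position, in both orientations, and takes the smaller value. At each step, the program may choose the current and the next customer as any two distinct customers from the components that cover these positions.

In either model, we call the bounds $P_h$ *admissible* if they are valid and at least as large as the standard bound. This includes the bounds $P_h^{\rm class}$, $P_h^{{\rm prev}I}$ and $P_h^{{\rm prev}III}$ of Hoogendoorn and Spliet (2022), as well as the best possible bound.

## 3 Partial routes with few unstructured components

In this section, we show that only polynomially many partial routes with a fixed number of unstructured components have a positive activation function. Fix $x\in X$, and let

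$$\mathcal N=\{S\subseteq V':S\ne\emptyset,\ \sigma(S)<1\}.$$

By (1), a minimum cut of $G$ with weights $x$ has value $2$, and $\mathcal N$ corresponds to the cuts of value less than $4$. A graph has $\mathcal O(n^4)$ cuts of at most twice the minimum value (Karger and Stein, 1996). These cuts can be listed in polynomial time (Nagamochi et al., 1997).

Call a path on customers *heavy* if its edges satisfy $\sum_e(1-x_e)<1$. The next lemma lists heavy paths by extending them one customer at a time, as is done for infeasible path constraints by Ascheuer et al. (2001).

**Lemma 1.** *There are at most $n^2|\mathcal N|$ heavy paths, and they can be listed in polynomial time.*

*Proof.* A heavy path $R$ with vertex set $T$ has $x(R)>|T|-2$, so $T\in\mathcal N$. Suppose that $R'$ is a different heavy path on $T$ with the same ends. Every vertex has the same degree in $R$ and $R'$, so the paths cannot differ by the exchange of a single edge. Hence they share at most $|T|-3$ edges, and

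$$x(R)+x(R')=x(R\cup R')+x(R\cap R')\le(|T|-1)+(|T|-3).$$

This contradicts that both are heavy. So a heavy path is determined by its vertex set and its ends. Every initial segment of a heavy path is heavy, so repeated extension finds them all. □

**Theorem 1.** *Let $\kappa$ be fixed. Given $x\in X$, the partial routes $h$ with at most $\kappa$ unstructured components and $W_h(x)>0$ can be listed in polynomial time. Hence their inequalities (3) can be separated exactly in polynomial time, for any recourse model in which $P_h$ is computable in polynomial time.*

*Proof.* For $1\le i\le j\le b-1$, define

$$\Delta(i,j)=|U_i\cup\dots\cup U_j|-1-\sum_{k=i}^jx(U_k)-\sum_{k=i}^{j-1}x(U_k,U_{k+1}).$$

Then $\Delta(i,j)\ge\sigma(U_i\cup\dots\cup U_j)\ge0$ and $\Delta(1,b-1)=\sigma(S_h)+x(J_h)$. Moreover,

$$\Delta(i,j)=\Delta(i,k)+\Delta(k,j)\quad\text{if }i\le k\le j\text{ and }|U_k|=1. \tag{5}$$

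Suppose $W_h(x)>0$. By (2), we have $\Delta(1,b-1)<1$, so $S_h\in\mathcal N$. By (5), we have $\Delta(1,k)<1$ for every singleton $U_k$, and therefore

$$U_1\cup\dots\cup U_k\in\mathcal N\quad\text{if }|U_k|=1. \tag{6}$$

Similarly, a run $U_i,\dots,U_j$ of consecutive singletons has $\Delta(i,j)<1$, which says that it is a heavy path.

There are at most $\kappa+1$ maximal runs of singletons. The partial route is determined by $S_h$, these runs, and for each run the set (6) that ends with it. By Lemma 1, we can enumerate all such choices in polynomial time and evaluate $W_h(x)$ for each. Finally, an inequality (3) with $W_h(x)\le0$ is never violated. □

The case $\kappa=0$ gives exact separation of the route-split inequalities at fractional solutions. The case $\kappa=1$ covers the partial routes of Hjorring and Holt (1999).

## 4 Hardness of separation

In this section, the number of unstructured components is unrestricted. In both reductions, $x$ is a convex combination of feasible solutions, so no valid inequality in $x$ alone can remove the difficulty. Because $W_h$ is affine, $W_h(x)$ is at most the total weight of those solutions in the combination that adhere to $h$.

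### 4.1 Classical and preventive recourse

We first describe instances that we also use in Section 5.4. For $t\ge1$, take $n=4t+3$ customers in the base order

$$a,\ u_0,\ \ v_1,v_1',u_1',u_1,\ \ \dots,\ \ v_t,v_t',u_t',u_t,\ \ z.$$

Let $C=8t+4$ and $m=1$. All customers except $a$ have demand $1$. The demand of $a$ is $0$ with probability $\frac12$, and is $C-(4k-3)$ with probability $\frac1{2t}$ for each $k\in\{1,\dots,t\}$. The total expected demand is at most $C$, so every route through all customers is feasible.

Customer $v$ lies at distance $s_v/2$ from the depot on a half-line, where the values $s_v$ are chosen later. It follows that $s_{(u,v)}=\min\{s_u,s_v\}$.

For $I\subseteq\{1,\dots,t\}$, let $r_I$ be the route obtained from the base order by exchanging $v_k$ and $v_k'$ for all $k\in I$. If the vehicle starts with $a$ and $D_a=C-(4k-3)$, it is empty on leaving $u_{k-1}$. It then fails at the next customer and nowhere else. If it ends with $a$, it fails only at $a$, and does so exactly when $D_a>0$. The classical costs of recourse in the two orientations are thus

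$$\frac1{2t}\Big(\sum_{k\notin I}s_{v_k}+\sum_{k\in I}s_{v_k'}\Big)\qquad\text{and}\qquad\frac{s_a}2. \tag{7}$$

**Theorem 2.** *Under classical or preventive recourse, and for any admissible bounds, it is NP-hard to decide whether $(x,\theta)$ violates a partial route-split inequality. This holds for a single vehicle, customers on a half-line, total expected demand at most $C\le2n$, and only one random demand.*

*Proof.* We reduce from Partition. Given positive integers $w_1,\dots,w_t$ with sum $2T$, the question is whether some set $K$ has $w(K)=\sum_{k\in K}w_k=T$. Choose

$$s_{v_k'}=2T+w_{k+1}+\dots+w_t,\qquad s_{v_k}=s_{v_k'}+w_k,$$

and $s_v=4T$ for all other customers. Let $B=\sum_ks_{v_k'}\ge2T$ and $\varphi(K)=(B+w(K))/(2t)$, and note that $\varphi(K)\le2T$. By (7), in both recourse models,

$$Q_{r_I}\le\varphi(K)\quad\text{for }K\text{ the complement of }I. \tag{8}$$

Let $\lambda=1/(B+2T)$. Let $x$ give weight $\lambda w_k$ to $r_{\{k\}}$ for each $k$, and the remaining weight to $r_\emptyset$. Set every $\theta_v$ equal to

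$$\bar\theta=\frac\lambda{2t}\big((B+T)^2-1\big).$$

For every $K$, we have

$$\varphi(K)\big(1-\lambda w(K)\big)=\frac\lambda{2t}\Big((B+T)^2-(w(K)-T)^2\Big). \tag{9}$$

This exceeds $\bar\theta$ if and only if $w(K)=T$.

*Suppose that $w(K)=T$.* Let $h$ follow the base order, with singletons $a,u_0,\dots,u_t,z$. Between $u_{k-1}$ and $u_k$, it has the components $\{v_k\},\{v_k',u_k'\}$ if $k\in K$, and the component $\{v_k,v_k',u_k'\}$ otherwise. Then $\sigma(S_h)=\eta_h(x)=0$. The only edges of $J_h$ with positive value are $(u_{k-1},v_k')$ for $k\in K$. Hence $W_h(x)=1-\lambda w(K)$.

Next, we show that the standard bound of $h$ is at least $\varphi(K)$. Consider the orientation that starts with $a$, and let $D_a=C-(4k-3)$. A return trip is needed no later than at the position following $u_{k-1}$. In both models, the standard bound charges for it at least the smallest $s_v$ over the components up to and including that of $v_k$. This minimum is $s_{v_k}$ if $k\in K$, and $s_{v_k'}$ otherwise. Taking the expectation gives at least $\varphi(K)$.

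In the other orientation, the bound either pays for a preventive return between two customers, which costs at least $2T$, or pays $s_a/2=2T$ in expectation at $a$. Both are at least $\varphi(K)$. By (9), the inequality of $h$ is violated.

*Suppose that no $K$ has $w(K)=T$.* Let $h$ be any partial route with $W_h(x)>0$. We distinguish two cases.

If $r_\emptyset$ adheres to $h$, let $K$ be the set of $k$ for which $r_{\{k\}}$ does not. Then $W_h(x)\le1-\lambda w(K)$. For $k\notin K$, both $r_\emptyset$ and $r_{\{k\}}$ adhere to $h$ and start with $a$, so $v_k$ and $v_k'$ lie in the same component. Hence the route in which all these pairs are exchanged adheres to $h$ as well. By (8), $P_h\le\varphi(K)$, and (9) gives $P_hW_h(x)\le\bar\theta$.

If $r_\emptyset$ does not adhere to $h$, then $W_h(x)\le2T\lambda$. Some $r_{\{k\}}$ adheres, so $P_h\le(B+2T)/(2t)$. From $B^2\ge4T^2\ge3T^2+1$ we obtain $2T(B+2T)\le(B+T)^2-1$. Again $P_hW_h(x)\le\bar\theta$. □

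### 4.2 Approximate separation

The proof of Theorem 2 uses large numbers. Whether this can be avoided depends on the recourse model. The next two theorems are proved in Appendices B and C.

**Theorem 3.** *Under preventive recourse, and for any admissible bounds, separation of the partial route-split inequalities is strongly NP-hard for the Basic-VRPSD and the FR-VRPSD. This holds even if all demands are $1$ and the triangle inequality is satisfied. Unless P = NP, $\max_hP_hW_h(x)$ cannot be approximated within a factor $1-\varepsilon$ in time polynomial in the input size, $C$ and $1/\varepsilon$.*

**Theorem 4.** *Under classical recourse, let $P_h$ be given by (4) for a component bound that is computable in polynomial time. For any $x\in X$ and customer $v$, the maximum of $P_hW_h(x)$ over all $h$ with $v(S_h)=v$, if positive, can be attained up to a factor $1-\varepsilon$ in time polynomial in the input size and $1/\varepsilon$.*

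## 5 Component-split inequalities

In this section, we consider classical recourse with a fixed component bound $p$, and $P_h$ is given by (4). The results apply to the Basic-VRPSD, the FR-VRPSD and the VRPSD, and do not require independent demands.

### 5.1 Definition and validity

The costs of recourse in a component depend only on its own order and on the set of customers that precedes it. A coarse partial route is therefore enough to establish these costs. However, $Q_r$ is a minimum over two orientations, so an amount can only be claimed if it is incurred in both. For this reason we pair a component in one orientation with a component in the other.

Fix a nonempty set $S\subseteq V'$ and customers $a,z\in S$, which are distinct unless $|S|=1$. These two customers serve to tell the orientations apart. A *term* is a triple $\tau=(g,k,l)$ with the following properties:

1. $g=(U_0,\dots,U_b)$ is a partial route with at most seven unstructured components;
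2. $S_g=S$, $a\in U_1$ and $z\in U_{b-1}$;
3. $k,l\in\{1,\dots,b-1\}$, and the values $p_k^+$ and $p_l^-$ of $g$ are positive.

We write $W_\tau=W_g$, $U^+_\tau=U_k$, $U_\tau^-=U_l$, $p_\tau^+=p_k^+$ and $p_\tau^-=p_l^-$. Choose weights $\gamma_\tau\ge0$ such that

$$\sum_{\tau:\,v\in U_\tau^+}\frac{\gamma_\tau}{p_\tau^+}\le1\qquad\text{and}\qquad\sum_{\tau:\,v\in U_\tau^-}\frac{\gamma_\tau}{p_\tau^-}\le1\qquad\forall v\in S. \tag{10}$$

These constraints say that in each orientation, the costs at a customer are claimed at most once. The corresponding *component-split inequality* is

$$\theta_{v(S)}\ge\sum_\tau\gamma_\tau W_\tau(x). \tag{11}$$

**Theorem 5.** *Every component-split inequality is valid.*

*Proof.* Let $x$ be a feasible integer solution, and let $\mathcal T$ be the set of terms with $W_\tau(x)=1$. The right-hand side of (11) is at most $\sum_{\tau\in\mathcal T}\gamma_\tau$, so we may assume that $\mathcal T$ is nonempty. Then $x$ has a route $r$ with customer set $S$, and $r$ adheres to the partial route of every term in $\mathcal T$.

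Orient $r$ so that $a$ does not come after $z$. Let $q_v^+\ge0$ be the expected costs of recourse at $v$ in this orientation, and $q_v^-\ge0$ those in the opposite orientation. By property 2, the first orientation visits the components of every term in $\mathcal T$ in their listed order. Hence $p_\tau^+\le\sum_{v\in U_\tau^+}q_v^+$ for $\tau\in\mathcal T$, and by (10),

$$\sum_{\tau\in\mathcal T}\gamma_\tau\le\sum_{\tau\in\mathcal T}\frac{\gamma_\tau}{p_\tau^+}\sum_{v\in U_\tau^+}q_v^+\le\sum_{v\in S}q_v^+.$$

The same argument bounds $\sum_{\tau\in\mathcal T}\gamma_\tau$ by $\sum_{v\in S}q_v^-$. The smaller of these two sums is $Q_r=\theta_{v(S)}$. □

The proof also applies to formulations that spread $Q_r$ over the customers of $r$, such as those of Ota and Fukasawa (2025). In that case, the left-hand side of (11) is $\sum_{v\in S}\theta_v$.

### 5.2 Dominance

We first show that two components of any partial route can be retained in a coarser one, without lowering the activation function.

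**Lemma 2.** *Let $h=(U_0,\dots,U_b)$ be a partial route and $k,l\in\{1,\dots,b-1\}$. By merging consecutive components other than $U_1,U_k,U_l,U_{b-1}$, one can obtain a partial route $h^{kl}$ with at most seven unstructured components and $W_{h^{kl}}\ge W_h$ on $X$.*

*Proof.* Mark the components whose index is in $\{1,2,k,l,b-2,b-1\}$. Keep the marked components, and also the neighbors of those marked components that are unstructured. The other indices form at most three maximal intervals. Merge each interval into one component, and call the result $g$.

Every kept unstructured component is marked, so its neighbors are kept. Hence each merged component lies between two singletons, and $g$ is a partial route. At most one of $U_1,U_2$ is unstructured, and likewise for $U_{b-2},U_{b-1}$. So $g$ has at most four kept and three merged unstructured components.

If nothing is merged, then $g=h$. Otherwise, $g$ and $h$ both have at least five components, and they share the first two and the last two. Thus $\eta_g=\eta_h$. Furthermore, $S_g=S_h$ and $J_g\subseteq J_h$. By (2), $W_g\ge W_h$ on $X$. □

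**Theorem 6.** *For every partial route $h$, there is a component-split inequality for $S=S_h$ whose right-hand side is at least $P_hW_h(x)$ for all $x\in X$.*

*Proof.* If $P_h=0$, take $\gamma=0$. Otherwise, choose $a\in U_1$ and $z\in U_{b-1}$, distinct if $|S_h|>1$. For each pair $k,l$ with $p_k^+>0$ and $p_l^->0$, form the term that consists of $h^{kl}$ and the indices of $U_k$ and $U_l$ in it. Merging does not change the set of customers before $U_k$ or after $U_l$, so this term has the values $p_k^+$ and $p_l^-$. Give it the weight

$$\gamma_{kl}=P_h\,\frac{p_k^+}{P_h^+}\,\frac{p_l^-}{P_h^-}.$$

For $v\in U_k$, the first sum in (10) is zero if $p_k^+=0$, and otherwise equals $\sum_l\gamma_{kl}/p_k^+=P_h/P_h^+\le1$. Similarly, the second sum is at most $P_h/P_h^-\le1$. The weights add up to $P_h$, so Lemma 2 gives

$$\sum_{k,l}\gamma_{kl}W_{h^{kl}}(x)\ge P_hW_h(x).\qquad\square$$

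### 5.3 Separation

**Theorem 7.** *If $p$ is computable in polynomial time, then for any $x\in X$ and $\theta\ge0$, a most violated component-split inequality can be found in polynomial time, if a violated one exists. It can be chosen to have at most $2|S|$ nonzero weights.*

*Proof.* Setting $\gamma_\tau=0$ for a term with $W_\tau(x)\le0$ preserves (10), and does not decrease the right-hand side of (11). So only terms with $W_\tau(x)>0$ are needed. By Theorem 1 with $\kappa=7$, we can list these terms, for all $S$, $a$ and $z$, in polynomial time.

For each triple $(S,a,z)$ that occurs, maximize $\sum_\tau\gamma_\tau W_\tau(x)$ subject to (10) and $\gamma\ge0$, and compare the optimum with $\theta_{v(S)}$. This is a bounded linear program with polynomially many variables and $2|S|$ constraints. An optimal basic solution has at most $2|S|$ nonzero weights. □

The inequalities that correspond to vertices of (10) imply all others, and their encoding length is polynomial. The subtour elimination constraints can also be separated in polynomial time. The equivalence of separation and optimization (Grötschel et al., 1988) therefore gives the following.

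**Corollary 1.** *Let $p$ be computable in polynomial time. For the Basic-VRPSD and the FR-VRPSD, the LP relaxation with all component-split inequalities can be solved in polynomial time. Its value is at least that of the LP relaxation with all partial route-split inequalities.*

The bound $p^{\rm class}$ is computable in polynomial time if demands are given by scenarios, or are independent and integer with polynomially bounded values.

In an important case, even $p^*$ is available. Parada et al. (2024) prove that for independent Poisson demands and integer $C$,

$$\pi(A\cup\{u\},v)\ge\pi(A,v)\quad\text{whenever }\mu(A\cup\{u,v\})\le C.$$

Suppose that $u$ and $v$ directly follow $A$. Their combined expected number of failures does not depend on their order. So visiting $u$ first instead of $v$ changes the costs by

$$(s_v-s_u)\big(\pi(A\cup\{u\},v)-\pi(A,v)\big).$$

Hence, if $\mu(A\cup U)\le C$, then $p^*(A,U)$ is attained by sorting $U$ by nonincreasing $s_v$. A sorting rule of this kind also underlies one of the bounds of Parada et al. (2024).

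If $x$ satisfies the expected capacity constraints, then $W_h(x)>0$ implies $\mu(S_h)\le C$, so no other values of $p^*$ are needed. For the VRPSD with Poisson demands, we can therefore separate a family that implies (3) for *every* valid choice of $P_h$, up to the accuracy with which the Poisson probabilities are evaluated.

### 5.4 Strength

Finally, we determine how much stronger the new inequalities can be. Consider an inequality $\sum_{v\in S}\theta_v\ge L\,W(x)$, where $L\ge0$ and $W$ is affine. We call it a *single-activation inequality* if $W$ is either $1$ or nonpositive at every feasible solution. This is the general form of a cut in Ota and Fukasawa (2025). It includes (3) for any bound and any choice of activation function.

**Theorem 8.** *At any $x\in X$, the right-hand side of (11) is at most $2n\max\{0,\max_hP_hW_h(x)\}$. Conversely, for every $t\ge1$ there is an instance of the VRPSD with $4t+3$ customers and a point $x$ such that:*

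1. *every valid single-activation inequality has right-hand side at most $1/(4t)$ at $x$;*
2. *a component-split inequality with $p=p^{\rm class}$ has right-hand side $1/4$ at $x$;*
3. *no valid linear inequality forces $\sum_v\theta_v$ above $1/4$ at $x$.*

*Proof.* For a term $\tau=(g,k,l)$, the constraints (10) give $\gamma_\tau\le\min\{p_\tau^+,p_\tau^-\}\le P_g$. The largest right-hand side is attained with at most $2n$ nonzero weights, all on terms with $W_\tau(x)>0$. This proves the first claim.

For the converse, take the instance of Section 4.1 with $s_{v_k'}=0$ for all $k$, and $s_v=1$ for all other customers. By (7), $Q_{r_I}=(t-|I|)/(2t)$. Let $x$ be the average of the $2^t$ routes $r_I$. Their average costs of recourse are $1/4$, which proves statement 3.

For statement 1, suppose $W(x)>0$, so that $W$ equals $1$ at some $r_I$. Different exchanges involve different edges, so the value of $W$ at these routes is affine in the indicator vector of $I$. Let $K$ be the set of $k$ for which changing the membership of $k$ in $I$ makes $W$ nonpositive. Changing the membership of any other index leaves $W$ unchanged. It follows that $W(x)\le1-|K|/2$.

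Moreover, $W$ equals $1$ at the route obtained by adding all indices outside $K$ to $I$. That route has costs of recourse at most $|K|/(2t)$, so validity requires $L\le|K|/(2t)$. Hence

$$L\,W(x)\le\frac{|K|}{2t}\Big(1-\frac{|K|}2\Big)\le\frac1{4t}.$$

For statement 2, let $A_k$ be the set of customers strictly between $u_0$ and $v_k$ in the base order, and $Z_k$ the set of those strictly between $v_k$ and $u_t$. Define

$$g_k=(\{0\},\{a\},\{u_0\},A_k,\{v_k\},Z_k,\{u_t\},\{z\},\{0\}),$$

where the empty set $A_1$ is omitted. By (2), $W_{g_k}(x)=1-x_{(u_{k-1},v_k')}=\frac12$. Form the term of $g_k$ with $U^+=\{v_k\}$ and $U^-=\{a\}$. It has $p^+=\frac1{2t}$ and $p^-=\frac12$. Giving each of these $t$ terms the weight $\frac1{2t}$ satisfies (10), and yields the right-hand side $1/4$. □

## 6 Conclusion

Allowing arbitrarily many unstructured components is what makes partial route-split inequalities hard to separate. Under classical recourse, however, partial routes with at most seven unstructured components already carry all of their strength, once the activation functions are combined in weighted sums. The resulting inequalities can be separated in polynomial time whenever the component bound can be computed in polynomial time, and they can be stronger by a linear factor.

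We have performed no numerical experiments, and the polynomial in Theorem 7 has a high degree. A practical algorithm could restrict the linear program to any subset of the terms. For example, take only the coarsenings $h^{kl}$ of a partial route $h$ found by the existing heuristic. By the proof of Theorem 6, this gives an inequality that is at least as strong as (3) at the current solution.

Two questions on preventive recourse remain open. The first is whether some family that can be separated in polynomial time implies all partial route-split inequalities. The second is whether the strong hardness of Theorem 3 persists under expected capacity constraints.

## A Activation function

We verify (2), starting from equation (18) of Hoogendoorn and Spliet (2022). For $b=2$, their function is $x(\{0\},S_h)-3\sigma(S_h)-1$. By (1), this equals $1-\sigma(S_h)-x(S_h,V'\setminus S_h)$, as claimed.

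For $b\ge3$, their function satisfies

$$1-W_h(x)=\sum_{k=1}^{b-1}\alpha_k\sigma(U_k)+\sum_{k=0}^{b-1}\beta_k\big(1-x(U_k,U_{k+1})\big).$$

The coefficients are obtained as follows. Start with all coefficients equal to $1$. Add $2$ to $\alpha_1$, and add $1$ to both $\alpha_2$ and $\beta_1$. Do the same from the other end, except that $\alpha_2$ is raised only once if $b=4$.

The initial coefficients $\alpha_1,\dots,\alpha_{b-1}$ and $\beta_1,\dots,\beta_{b-2}$ together contribute $\sigma(S_h)+x(J_h)$. The additions to $\alpha_2$ and $\alpha_{b-2}$ give the sum in $\eta_h$. What remains at the first end is

$$2\sigma(U_1)+2-x(U_0,U_1)-x(U_1,U_2)=x\big(U_1,V'\setminus(U_1\cup U_2)\big),$$

where the equality follows from (1). The other end is symmetric.

## B Strong hardness for preventive recourse

*Proof of Theorem 3.* We reduce from Set Cover. Given $A_1,\dots,A_t\subseteq\{1,\dots,N\}$ and $\ell\le t$, the question is whether at most $\ell$ of these sets cover $\{1,\dots,N\}$.

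**The instance.** Let $C=N+6$, $M=N+2$ and $m=1$. There are $n=(t+3)C-N$ customers with demand $1$, and the base route $r$ visits them in the order $1,\dots,n$. On any route, *gap* $i$ lies between positions $i$ and $i+1$. For $k\in\{0,\dots,t+1\}$ and $j\in\{0,\dots,N\}$, we call gap $(k+1)C-j$ *phase $j$ of zone $k$*.

We assign a number $\omega_e$ to each edge between customers. If $e$ occupies phase $j$ of zone $k$ on $r$, then

$$\omega_e=\begin{cases}N+1&\text{if }k=0,\ j=0,\\ N-j&\text{if }k=0,\ j\ge1,\\ 1&\text{if }1\le k\le t,\ j\in A_k,\\ j&\text{if }k=t+1.\end{cases}$$

In all other cases, $\omega_e=0$. Set $c_{(0,v)}=2M$, and $c_e=3M-\omega_e$ between customers. All costs lie in $[2M,3M]$, so the triangle inequality holds. A preventive return on $e$ costs $M+\omega_e\le2M$, and a corrective return costs $4M$.

A corrective return has the same effect on the load as a preventive return in the preceding gap. So in either orientation, the costs of recourse equal the smallest costs of a set of gaps that cuts the route into pieces of at most $C$ customers. At least $t+2$ gaps are needed. A set of exactly $t+2$ gaps is feasible if and only if it has one gap in each zone, with phases $j_0\le j_1\le\dots\le j_{t+1}$.

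Let $\Lambda=(t+2)M+N+1$. Using phase $0$ in every zone shows that $Q_r\le\Lambda$. Any set of $t+3$ or more gaps costs at least $\Lambda$.

**The point to be separated.** For $1\le k\le t$, let $Z_k$ be the set of $N+2$ customers that are incident to the gaps of zone $k$ on $r$. Let $B_k$ consist of $Z_k$ and the next customer on either side. The sets $B_k$ are disjoint and separated by other customers. They contain none of the customers $1,2,n-1,n$, and none that are incident to zones $0$ and $t+1$.

Let $r_k$ be obtained from $r$ by reversing $B_k$. It has two new edges, each of which joins a customer before $Z_k$ to a customer after $Z_k$. Let $\lambda=1/(4t\Lambda)$. Let $x$ give weight $\lambda$ to each $r_k$, and weight $1-t\lambda$ to $r$. Set every $\theta_v$ equal to

$$\bar\theta=\Lambda-\frac{\ell+1}{2t}\ge\Lambda-1.$$

**Suppose that $K$ indexes a cover with $|K|\le\ell$.** Let $h$ follow $r$, with the unstructured components $B_k$ for $k\notin K$, and singletons elsewhere. By (2), $W_h(x)=1-2\lambda|K|$.

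The standard bound charges at least $M$ for each return, and at least $M+\omega_e$ in a gap between two singletons. So $t+3$ or more returns are charged at least $\Lambda$. For exactly $t+2$ returns, we show that the charge in excess of $(t+2)M$ is at least $N+1$:

- If $j_0<j_{t+1}$, zones $0$ and $t+1$ contribute at least $N-j_0+j_{t+1}\ge N+1$.
- If all phases are $0$, zone $0$ contributes $N+1$.
- If all phases equal some $j\ge1$, zones $0$ and $t+1$ contribute $N$, and a zone $k\in K$ with $j\in A_k$ contributes $1$.

Hence $P_h\ge\Lambda$, and

$$P_hW_h(x)\ge\Lambda-\frac{|K|}{2t}\ge\bar\theta+\frac1{2t}.$$

**Suppose that every cover has more than $\ell$ sets.** Let $W_h(x)>0$. If $r$ does not adhere to $h$, then $W_h(x)\le t\lambda$ and some $r_k$ adheres. Thus $P_h\le2M(t+2)\le2\Lambda$, and $P_hW_h(x)\le\frac12\le\bar\theta$.

If $r$ adheres to $h$, then $P_h\le\Lambda$. Let $K$ be the set of $k$ for which some customer of $Z_k$ is a singleton of $h$. For $k\in K$, both new edges of $r_k$ belong to $J_h$. So (2) gives $W_h(x)\le1-2\lambda|K|$. If $K$ indexes a cover, then $|K|\ge\ell+1$, and $P_hW_h(x)\le\bar\theta$.

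Otherwise, some $j\geq1$ lies in no $A_k$ with $k\in K$. For $k\notin K$, all of $Z_k$ lies in a single component, because no two consecutive components are unstructured. Reorder each such $Z_k$ so that its first and last customer become the two ends of the gap of phase $j$. These customers are not adjacent on $r$, so their edge has $\omega_e=0$. The resulting route adheres to $h$, and returning at phase $j$ in every zone costs $(t+2)M+N=\Lambda-1$. Hence $P_hW_h(x)\le\Lambda-1\le\bar\theta$.

All numerators and denominators in the construction are polynomially bounded, which proves strong NP-hardness. The values of $\max_hP_hW_h(x)$ in the two cases differ by a factor of at least $1+1/(2t\Lambda)$, which proves the last claim. □

## C Approximation scheme for classical recourse

*Proof of Theorem 4.* Let $h^*$ be a maximizer. If it has at most six components, it is found by Theorem 1. Otherwise, define its *head* as $(U_1,U_2)$ if $|U_2|=1$, and as $(U_1,U_2,U_3)$ if not. Define its *tail* symmetrically. The head ends with a singleton, the tail starts with one, and the two are disjoint.

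By (6), each singleton $U_k=\{u\}$ of $h^*$ gives a pair $(A,u)$ with $u\in A=U_1\cup\dots\cup U_k\in\mathcal N$. The head and the tail are determined by $S=S_{h^*}\in\mathcal N$ and at most four such pairs. We enumerate all choices with $v(S)=v$. Each choice fixes $\eta_h(x)$.

For a given choice, build an acyclic digraph on the pairs $(A,u)$ with $u\in A\in\mathcal N$ and $A\subseteq S$. It has an arc from $(A,u)$ to $(A',u')$ if $A\subset A'$ and $u'\notin A$. This arc appends the component $A'\setminus(A\cup\{u'\})$, if it is nonempty, followed by $\{u'\}$. Every path from the end of the head to the start of the tail defines a partial route, and for the right choice one of them defines $h^*$. By (4) and (5), each of $P_h^+$, $P_h^-$ and $\sigma(S_h)+x(J_h)$ is a constant plus a sum of nonnegative arc lengths.

We now apply standard rounding for multi-objective paths (see Papadimitriou and Yannakakis, 2000). The value $P_{h^*}$ is a sum of at most $n$ values of $p$, taken from a list of polynomial length. Among the numbers $2^iq$, with $q$ in this list and $0\le i\le\log_2n$, there is therefore an $M$ with $M\le P_{h^*}\le2M$. We try all positive candidates.

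Round each value of $p$ down to a multiple of $\varepsilon M/n$, and cap the two rounded totals at $\lceil2n/\varepsilon\rceil$ such units. Dynamic programming gives, for each node and each pair of capped totals, a path with the smallest sum of the third arc length. For the capped totals of $h^*$, the resulting partial route $h$ satisfies

$$W_h(x)\ge W_{h^*}(x)\qquad\text{and}\qquad P_h\ge P_{h^*}-\varepsilon M\ge(1-\varepsilon)P_{h^*}.$$

There are $\mathcal O(n^2/\varepsilon^2)$ pairs of totals per node, so returning the best partial route found takes time polynomial in the input size and $1/\varepsilon$. □
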